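# Batch Normalization Can Provably Sustain Only Square-Root Rank in Linearized GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scholkemper, Wu, Jadbabaie and Schaub showed that a linearized graph neural network (GNN) of width $k$ with batch normalization converges to the top-$k$ eigenspace of the centered graph operator, and that suitable weights retain all $k$ eigenvectors. Their weights are computed from the input and rely on exact cancellation. We show that neither feature can be removed.

- **(a)** With random input features and any input-independent weights, spectral decay forces the numerical rank at depth $T$ down to $O(\sqrt{kT})$.
- **(b)** With $b$ bits of precision, modeled as additive noise, convergence to the top eigenspace forces numerical rank $\tilde O(\sqrt{kb})$ at arbitrarily large depth, even for input-dependent weights.
- **(c)** These limits are nearly attained. On operators whose eigenvalue moduli lie within a factor $e^\gamma$ of one another, for small $\gamma$, the worst-case rank that can be sustained at all layers is $\min\{k,\sqrt{k/\gamma}\}$, up to a factor $O(\sqrt{\log k})$. On an explicit family of graphs, recovering the whole top-$k$ eigenspace takes $\Theta(k)$ layers and $\Theta(k)$ bits, whereas whitening takes $O(\log k)$ of each.

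## 1 Introduction

Repeated message-passing amplifies the leading eigenvectors of a graph at the expense of the others, so the features of a deep GNN tend to lose rank. Batch normalization (BatchNorm) is a standard remedy.

Scholkemper et al. (2025) analyzed this remedy for linearized GNNs of width $k$. Given a gap after the $k$-th eigenvalue, the features converge to the top-$k$ eigenspace for all weights (their Proposition 4.8). For each graph and each generic input, some weights keep the columns close to the top $k$ eigenvectors at all large depths (their Proposition 4.9). They attribute the preservation of rank to column-wise scaling and relate it to spectral positional encodings.

The weights in their construction perform Gaussian elimination on one particular input. Such weights are unavailable if the features are resampled at each forward pass. Moreover, any error in the elimination is amplified by every later layer. This leads to our question:

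> *How much rank can BatchNorm preserve, with the best possible weights, when the input is unknown in advance or the arithmetic is inexact?*

The answer comes from an imbalance. Message-passing pulls apart on the order of $r^2$ pairs among the top $r$ eigenvectors, while a BatchNorm layer responds to its input through only $k$ scale factors.

**Contributions.**

- We prove that, for all input-independent weights, the singular values beyond index $O(\sqrt{kT})$ are exponentially small in the depth $T$, at a rate set by the spectrum (Proposition 4.1).
- We prove that with finite precision, neither more depth nor knowledge of the input makes full rank compatible with convergence to the top eigenspace (Proposition 4.2).
- We construct periodic weights that sustain a nearly optimal rank at every layer (Proposition 5.1 and Corollary 5.2).
- We construct one network that computes the top $k$ eigenvectors of every graph obeying given spectral bounds. Its depth and precision are optimal up to constant factors on an explicit family (Proposition 5.3 and Corollary 5.4).

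## 2 Related Work

**Oversmoothing and rank.** Collapse without normalization is studied by Oono and Suzuki (2020), and through the rank by Roth and Liebig (2023) and Zhang et al. (2025). Chen et al. (2025) compute oversmoothing rates for i.i.d. weights, with and without residual connections. For batch-normalized GNNs, we know of no earlier rank bound below $k$ that holds for arbitrary weights.

**Normalization and diagonal gains.** Without a graph, Daneshmand et al. (2020) prove that BatchNorm with random weights retains rank $\Omega(\sqrt k)$, and Meterez et al. (2024) show that random orthogonal weights orthogonalize a full-rank batch. Our bounds show that message-passing rules out such an improvement.

The closest precedents for our argument are parameter counts. Duong et al. (2023) whiten $r$ dimensions with $r(r+1)/2$ gains. Draxler et al. (2023) show that exact whitening by random rotations and coordinate-wise maps needs linearly many layers. Giannou et al. (2023) trade width against depth when only normalization parameters are tuned. Those results concern representing a prescribed map. Ours force an exponential loss of conditioning, with high probability, in a network that could preserve its input indefinitely if the graph were absent.

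**Networks that compute eigenvectors.** Huang et al. (2022) and Eliasof et al. (2023) implement subspace iteration using Gram inversion or QR normalization. Hardt and Price (2014) show that subspace iteration tolerates noise. Cheng et al. (2025) implement it with linear attention, using on the order of $k$ layers per iteration. Our construction uses only BatchNorm and pays the cost of order $k$ once.

## 3 Notation and Preliminaries

**Notation.** The graph has $n$ nodes and the network has width $k$, with $3\le k<n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The numerical rank $\operatorname{Rank}_\epsilon(X)$ is the number of singular values that are at least $\epsilon$. The letters $c,C$ denote positive absolute constants.

**The centered operator.** Let $A$ be symmetric and non-negative, and let $B$ be the restriction of $(I-\mathbf 1\mathbf 1^\top/n)A$ to $\mathbf 1^\perp$. Then $B$ is symmetric. Order its eigenvalues as $|\lambda_1|\ge\dots\ge|\lambda_{n-1}|$, with orthonormal eigenvectors $V=[\nu_1,\dots,\nu_{n-1}]$. Put $\Lambda=\operatorname{diag}(\lambda_i)$, $V_k=[\nu_1,\dots,\nu_k]$ and
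$$\operatorname{dist}(X)=\|(I-V_kV_k^\top)X\|.$$
The *spread* of $A$ is $\log|\lambda_1/\lambda_{n-1}|$.

**The network.** Let $N(x)=x/\|x\|$, applied to each column, with $N(0)=0$. On centered features, the linearized GNN $X^{(t+1)}=\operatorname{BN}(AX^{(t)}W^{(t)})$ is the case $\xi=0$ of
$$X^{(t+1)}=N\big(B(X^{(t)}+\xi\,\Gamma^{(t)})W^{(t)}\big).\tag{1}$$
All columns of the matrices $\Gamma^{(t)}$ are independent standard Gaussian vectors in $\mathbf 1^\perp$, independent of the input and the weights. We say that the network has *$b$ bits of precision* if $\xi=2^{-b}$.

By *random features* we mean that $X^{(0)}$ is distributed like $\Gamma^{(0)}$ and is independent of the weights. The weights may still depend on the graph in any way. For instance, they may have been trained on other samples of the features.

**A test family.** Take the Cartesian product of the complete graphs on $3q+1$ and $q+1$ nodes. For $0<\gamma\le1$, put $a=(3q+1)/\gamma$ and
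$$A_{q,\gamma}=A_{\rm adj}+(a+2)I.$$
The graph is regular, with $n=(3q+1)(q+1)$. The eigenvalues of $B$ are $a+3q+1$, $a+q+1$ and $a$, with multiplicities $q$, $3q$ and $3q^2$. Hence
$$\text{spread}\le\gamma,\qquad \lambda_{2q}/\lambda_q\le e^{-\gamma/4},\qquad \lambda_{4q+1}/\lambda_{4q}\le e^{-\gamma/6}.\tag{2}$$

## 4 Main Results: The Limits of BatchNorm

The results of this section place no bound on the norms or condition numbers of the weights. All proofs are in the appendix.

### 4.1 No weights prevent collapse at intermediate depth

**Proposition 4.1.** *Let $\xi=0$, with random features. Let $q,T\ge1$ satisfy $q^2\ge2kT$, $3q\le k$ and $\lambda_q\neq0$. For all weights, with probability at least $1-3e^{-k}$,*
$$\sigma_{3q}(X^{(T)})\le(4n)^{10}\left|\frac{\lambda_{2q}}{\lambda_q}\right|^T.$$

For example, if $|\lambda_j|\propto j^{-\alpha}$, then with this probability
$$\operatorname{Rank}_\epsilon(X^{(T)})\le3\big\lceil\sqrt{2kT}\,\big\rceil$$
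at any given depth $T\ge C\alpha^{-1}\log(n/\epsilon)$. Every network thus passes through a layer of numerical rank $O_\alpha(\sqrt{k\log(n/\epsilon)})$.

The idea is to write the features in the eigenbasis as $\Lambda^TGM$, with $G$ Gaussian. To keep weaker eigenvectors visible, $M$ must stretch $q$ directions strongly. To keep the output bounded, the first $q$ rows of $G$ must be nearly orthogonal to those directions. These are $q^2$ conditions, but $M$ depends on $G$ only through $kT$ scale factors.

### 4.2 With finite precision, convergence forces collapse at every depth

Proposition 4.1 allows a network to recover its rank at depth of order $k$. Noise prevents this, because each layer then receives a new unknown input. A network can also obtain full rank simply by amplifying recent noise, so the appropriate statement concerns features that are close to the top eigenspace.

**Proposition 4.2.** *Let $q,T\ge1$ satisfy $q^2\ge2kT$, $4q\le k$ and $k+q<n$. Suppose $|\lambda_{2q}|<|\lambda_q|$ and $\lambda_{k+q}\ne0$, and put*
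$$\theta=\frac{\log|\lambda_q/\lambda_{2q}|}{\log|\lambda_q/\lambda_{k+q}|}\in(0,1].$$
*Fix $\tau>0$, $\xi>0$, any input, any weights and any depth $t>T$. With probability at least $1-5e^{-k}$,*
$$\operatorname{dist}(X^{(t)})\le\tau\quad\Longrightarrow\quad\sigma_{4q}(X^{(t)})\le(4n)^{11}\left(\tau^\theta+\frac1\xi\left|\frac{\lambda_{2q}}{\lambda_q}\right|^T\right).$$
*With random features, the same holds for $1\le t\le T$ and every $\xi\ge0$, with the second term omitted.*

Here $T$ is the length of a window of layers, and the bound does not weaken as $t$ grows. If $|\lambda_{2q}/\lambda_q|\le e^{-\gamma}$, the second term contributes less than $\epsilon/2$ for some $T=O((b+\log(n/\epsilon))/\gamma)$. The corresponding index $4q$ is
$$O\Big(\sqrt{k\,(b+\log(n/\epsilon))/\gamma}\Big).$$
Since the weights may depend on the input, this applies to those of Scholkemper et al. (2025) and to any modification of them.

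**Remark 4.3.** Both proofs use only that normalization rescales columns and that its output has norm at most $\sqrt k$. They remain valid if the scale factors are chosen with full knowledge of the graph, the input and the noise. A better column-wise scaling rule therefore cannot avoid the collapse.

## 5 The Limits Are Nearly Attained

Both constructions use the fact that finite differences of $N$ reveal inner products between columns. The difficulty is that message-passing changes these inner products at every layer, before the network has finished using them.

### 5.1 Periodic weights sustain square-root rank

**Proposition 5.1.** *There is $c>0$ with the following property. Let $0<\gamma\le c$, and suppose*
$$r=\big\lfloor c\min\{k,\sqrt{k/\gamma}\}\big\rfloor\ge1.$$
*There are weights, depending only on $n,k,\gamma$ and periodic after the first layer, such that for every operator of spread at most $\gamma$, with random features and $\xi=0$,*
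$$\Pr\big(\sigma_r(X^{(t)})\ge\tfrac12\text{ for all }t\ge1\big)\ge1-2e^{-cn}.$$

Proposition 4.1 gives a nearly matching converse.

**Corollary 5.2.** *For all $k$ and $0<\gamma\le1$, there are an operator of spread at most $\gamma$ and a depth $T$ with the following property. For random features, $\xi=0$ and all weights, with probability at least $1-3e^{-k}$,*
$$\operatorname{Rank}_{1/k}(X^{(T)})\le C\sqrt{k\log k/\gamma}.$$

The two statements determine the sustainable rank, as a function of both width and spread, up to a factor $O(\sqrt{\log k})$.

### 5.2 One network recovers the eigenvectors

Let $E_0=I$. For $1\le i\le k$, let $E_i$ have $j$-th column $e_j$ if $j\le i$, and $e_i+\delta e_j$ if $j>i$. Define
$$W^{(t)}=I\quad(t<T-k),\qquad W^{(T-k+i-1)}=E_{i-1}^{-1}E_i\quad(1\le i\le k).\tag{3}$$
Call an operator *$\gamma$-separated* if, for all $j\le k$ and all $l$, the moduli $|\lambda_j|$ and $|\lambda_l|$ are equal or differ by a factor of at least $e^\gamma$.

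**Proposition 5.3.** *Let $\kappa\ge2$, $\gamma>0$ and $0<\epsilon<1$. Use the weights (3) and random features, with*
$$T\ge2k+\gamma^{-1}\log(100n^7/\epsilon),\qquad\delta=(n\kappa^T/\epsilon)^{-C},\qquad0\le\xi\le\delta^3,$$
*where $C$ is a sufficiently large absolute constant. For every $\gamma$-separated operator with $0<|\lambda_1|\le\kappa|\lambda_k|$, with probability at least $1-2/n$:*

1. *$\sigma_k(X^{(T)})\ge1-\epsilon$;*
2. *$X^{(T)}$ is within $\epsilon$ of a matrix whose $j$-th column lies in $\operatorname{Span}\{\nu_l:|\lambda_l|=|\lambda_j|\}$ for every $j$.*

When the leading moduli are distinct, the output columns approximate $\pm\nu_1,\dots,\pm\nu_k$. So if eigenvectors are required only at the output layer, the weights can be chosen before the graph and the input. The next result shows that the cost in depth and precision is necessary.

**Corollary 5.4.** *Let $A=A_{q,1}$ and $k=4q$, with $q$ sufficiently large and random features. Say that a network succeeds if, with probability at least $1/2$, its output $X$ satisfies $\sigma_k(X)\ge1/2$ and $\operatorname{dist}(X)\le k^{-100}$.*

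1. *No network of depth at most $k/32$ succeeds, even in exact arithmetic.*
2. *No network with at most $k/100$ bits of precision succeeds, at any depth.*
3. *Some network of depth $2k+O(\log k)$ with $O(k)$ bits of precision succeeds.*

**Comparison with whitening.** These operators have a constant relative gap after $\lambda_k$. Subspace iteration with QR normalization therefore solves the same task with $O(\log k)$ layers and $O(\log k)$ bits (Hardt and Price, 2014). Replacing whitening by column-wise scaling increases both requirements exponentially.

## 6 Discussion

The top-$k$ eigenspace contains the limiting features of a batch-normalized GNN, but it can greatly overstate their numerical rank. In the worst case, fixed weights can keep only about $\sqrt{k/\gamma}$ directions visible throughout the network. The other directions survive at exponentially small scales, and recovering all of them takes linearly many bits.

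Our results concern linearized networks without biases or residual connections, and Gaussian noise is only a model of rounding. They are asymptotic, and the constants say nothing at widths such as $64$. We leave open the factor $\sqrt{\log k}$ in Corollary 5.2, and whether the bounds $\sqrt{kT}$ and $\sqrt{kb}$ are attained throughout the range between logarithmic and linear $T$ or $b$.

## A Further Background

We use three standard facts.

**(F1)** $\sigma_{i+j-1}(YZ)\le\sigma_i(Y)\sigma_j(Z)$ (Horn and Johnson, 1991).

**(F2)** For a standard Gaussian $m\times m'$ matrix with $m\ge m'$, each of the events $\sigma_1>\sqrt m+\sqrt{m'}+s$ and $\sigma_{m'}<\sqrt m-\sqrt{m'}-s$ has probability at most $e^{-s^2/2}$. The same bound holds for the event $\|g\|>\sqrt d+s$, with $g$ standard Gaussian in $\mathbb R^d$ (Davidson and Szarek, 2001). In particular, an $(n-1)\times k$ Gaussian matrix has norm at most $4\sqrt n$, except with probability $e^{-2n}$.

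**(F3)** A list of $s\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables realizes at most $(8e\Delta s/p)^p$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; this form is in Goldberg and Jerrum, 1995).

## B Proofs

### B.1 A uniform small-ball estimate

Throughout, $h=(4n)^{-9}$.

**Lemma B.1.** *Let $p=kT$, $q\le k$, $q^2\ge2p$ and $k\le d\le n^2$. For $i\le q$, let $M_i(x)\in\mathbb R^{d\times k}$ and $a_i(x)\in\mathbb R^{1\times k}$ have entries that are fixed polynomials of degree at most $T$ in $x\in\mathbb R^p$. Let $g_1,\dots,g_q$ be independent standard Gaussian row vectors in $\mathbb R^d$. With probability at least $1-2e^{-k}$, no $x$ satisfies*
$$\sigma_q(M_i(x))\ge1\quad\text{and}\quad\|a_i(x)+g_iM_i(x)\|\le h\qquad\text{for all }i\le q.\tag{4}$$

*Proof.* The matrices $M_i$ may be unbounded, so we first replace them by bounded ones. Put
$$J_i=(I+M_i^\top M_i)^{-1}M_i^\top,\qquad R_i=M_iJ_i,\qquad v_i=a_iJ_i.$$
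Then $\|J_i\|\le1/2$. The matrix $R_i$ is symmetric, and its nonzero eigenvalues are $\sigma_j(M_i)^2/(1+\sigma_j(M_i)^2)$. By Cramer's rule, each entry of $R_i$ and $v_i$ is a ratio of polynomials of degree at most $2kT=2p$, with positive denominator $\det(I+M_i^\top M_i)$.

Let $\Omega$ be the deterministic set of $x$ with $\sigma_q(M_i(x))\ge1$ and $\|v_i(x)\|\le3n$ for all $i$. Cover $[-3n,3n]$ by a grid of spacing $h/(6n^3)$, with at most $37n^4/h$ points. Partition $\Omega$ according to how each of the at most $2n^5$ entries of the $R_i$ and $v_i$ compares with each grid point. Clearing denominators and applying (F3), the number of classes is at most
$$(16e\cdot74n^9/h)^p\le(3220n^9/h)^p.$$
Fix one representative of each class. Within a class, $R_i$ varies by at most $h/(6n)$ in norm, and $v_i$ by at most $h/6$.

By (F2), all $\|g_i\|\le2n$, except with probability $ne^{-n^2/2}\le e^{-k}$. Suppose this holds and $x$ satisfies (4). Multiplying by $J_i(x)$ gives $\|v_i(x)+g_iR_i(x)\|\le h/2$. Hence $x\in\Omega$, and its representative $x'$ satisfies
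$$\|v_i(x')+g_iR_i(x')\|\le h/2+h/6+h/3=h\qquad\text{for all }i.\tag{5}$$

For fixed $x'$, each $R_i(x')$ has $q$ orthonormal eigenvectors $u$ with eigenvalue at least $1/2$. Condition (5) confines each $g_iu$ to a fixed interval of length at most $4h$. These are $q^2$ independent standard Gaussians, so (5) has probability at most $(2h)^{q^2}\le(2h)^{2p}$. A union bound over the representatives gives $(12880n^9h)^p\le e^{-p}\le e^{-k}$. ∎

### B.2 Proof for Proposition 4.1

Condition on the weights. The matrix $G=V^\top X^{(0)}$ is standard Gaussian; call its rows $g_i$. Unrolling (1) gives
$$V^\top X^{(T)}=\Lambda^TGM(x),\qquad M(x)=W^{(0)}D_1\cdots W^{(T-1)}D_T,$$
where $x\in\mathbb R^{kT}$ lists the entries of the diagonal scaling matrices $D_s$. The map $M$ is polynomial of degree at most $T$.

At the value of $x$ realized by the network, $\|X^{(T)}\|\le\sqrt k$. Thus $|\lambda_q|^T\|g_iM\|\le\sqrt k$ for all $i\le q$. Apply Lemma B.1 with $a_i=0$ and $M_i=h|\lambda_q|^TM/\sqrt k$. Except with probability $2e^{-k}$, it gives
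$$\sigma_q(M)<\frac{\sqrt k}{h|\lambda_q|^T}.$$
By (F1) and (F2), except with a further probability $e^{-2n}$,
$$\sigma_{3q}(X^{(T)})\le|\lambda_{2q}|^T\,\|G\|\,\sigma_q(M)\le\frac{4n}{h}\left|\frac{\lambda_{2q}}{\lambda_q}\right|^T.\qquad∎$$

### B.3 Proof for Proposition 4.2

First let $t>T$. Condition on $Y=V^\top X^{(t-T)}$, which has norm at most $\sqrt k$. Unrolling the last $T$ layers gives
$$V^\top X^{(t)}=\xi^{-1}\Lambda^TYK_T+\sum_{s=1}^T\Lambda^sG_sK_s,\qquad K_s=\xi\,W^{(t-s)}D_{t-s+1}\cdots W^{(t-1)}D_t.\tag{6}$$
The $G_s=V^\top\Gamma^{(t-s)}$ are independent standard Gaussian matrices. The $K_s$ are polynomials of degree at most $T$ in $kT$ scale factors.

For random features and $t\le T$, merge $X^{(0)}+\xi\Gamma^{(0)}$ into one Gaussian matrix. Then (6) holds without its first term, with prefactor $\sqrt{1+\xi^2}$ in $K_t$, and with $K_s=0$ for $s>t$. The rest of the proof covers both cases.

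Let $\mathbf K_i\in\mathbb R^{kT\times k}$ be the vertical stack of $\lambda_iK_1,\dots,\lambda_i^TK_T$. Row $i$ of (6) has the form $a_i+g_i\mathbf K_i$, where $a_i$ is polynomial of degree at most $T$ and the $g_i$ are independent standard Gaussian vectors. For every $w$, the norm $\|\mathbf K_iw\|$ is non-increasing in $i$. Hence so is $\sigma_q(\mathbf K_i)$.

Rows $1,\dots,q$ have norm at most $\sqrt k$. If $\operatorname{dist}(X^{(t)})\le\tau$, rows $k+1,\dots,k+q$ have norm at most $\tau$. Apply Lemma B.1 to these two groups of rows, scaled by $h/\sqrt k$ and $h/\tau$ respectively. Outside an event of probability $4e^{-k}$, the hypothesis $\operatorname{dist}(X^{(t)})\le\tau$ implies
$$\sigma_q(\mathbf K_q)<\sqrt k/h,\qquad\sigma_q(\mathbf K_{k+q})<\tau/h.$$
There is therefore a subspace of codimension at most $2q-2$ whose unit vectors $w$ satisfy, for all $s$,
$$|\lambda_q|^s\|K_sw\|\le\sqrt k/h,\qquad|\lambda_{k+q}|^s\|K_sw\|\le\tau/h.$$
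Since $|\lambda_{2q}|=|\lambda_q|^{1-\theta}|\lambda_{k+q}|^\theta$, a weighted geometric mean gives
$$|\lambda_{2q}|^s\|K_sw\|\le\sqrt k\,\tau^\theta/h.$$

Restrict $w$ further to the kernel of the first $2q-1$ rows of (6). The total codimension is less than $4q$. Except with probability $Te^{-2n}\le e^{-k}$, all $\|G_s\|\le4\sqrt n$, and then
$$\|X^{(t)}w\|\le\frac{k}{h\xi}\left|\frac{\lambda_{2q}}{\lambda_q}\right|^T+\frac{4T\sqrt{nk}}{h}\,\tau^\theta.$$
The first term is absent when $t\le T$. Since $T\le n$, the min-max principle proves the claim. ∎

### B.4 Differentiating the normalization

Both constructions keep *registers* $Z=XF$, which are fixed linear combinations of the feature columns. The weight matrix $FE$ produces the next features $N(BZE)$, from which new registers can be formed. A layer can thus evaluate $N\circ B$ on any $k$ fixed combinations of registers.

For $Bu\ne0$, define
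$$u^+=N(Bu),\qquad L_uz=\frac{(I-u^+u^{+\top})Bz}{\|Bu\|},\qquad\alpha_u(z)=\frac{\langle Bu,Bz\rangle}{\|Bu\|^2}.$$
Note that $L_uu=0$ and $\alpha_u(u)=1$. Differentiating $x/\|x\|$ gives
$$\mathrm DN(Bu)[Bz]=L_uz,\tag{7}$$
$$\Pi_u(y,z):=-\mathrm D^2N(Bu)[By,Bz]=\alpha_u(y)L_uz+\alpha_u(z)L_uy+\langle L_uy,L_uz\rangle u^+.\tag{8}$$

Difference quotients with step $\delta$ approximate (7) using the columns $u$ and $u+\delta z$. They approximate (8) using in addition $u+\delta y$ and $u+\delta y+\delta z$. As $\delta\to0$, the convergence is uniform on compact sets of $(B,u,y,z)$ with $Bu\ne0$, so it passes through any fixed number of layers. Obtaining products from second differences is a known device for scalar activations (Lin et al., 2017).

### B.5 Proof for Proposition 5.1

We spread one step of the Newton–Schulz iteration $Z\mapsto Z(3I-Z^\top Z)/2$ (Björck and Bowie, 1971) over a cycle of layers. Rescale so that $|\lambda_1|=1$. We first use the exact operations (7) and (8).

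**Transport.** The main registers are a unit vector $u$ and a matrix $Z=[z_1,\dots,z_r]$ with $Z^\top u=0$. Put $S=Z^\top Z$. Every layer *transports* them by $u\mapsto u^+$ and $Z\mapsto L_uZ$.

For $z\perp u$, we have $\|L_uz\|=\min_s\|B(z-su)\|/\|Bu\|$ and $\langle Bu,Bz\rangle=\langle u,(B^2-I)z\rangle$. Therefore
$$e^{-\gamma}\|z\|\le\|L_uz\|\le e^\gamma\|z\|,\qquad|\alpha_u(z)|\le(e^{2\gamma}-1)\|z\|.\tag{9}$$
Every layer also outputs the $r$ columns $N(BZ)$. Its feature matrix $X$ thus satisfies
$$\sigma_r(X)\ge e^{-\gamma}\sigma_r(Z)/\|Z\|.\tag{10}$$

**One round.** Split $\{1,\dots,r\}$ into $m=\lceil r/\ell\rceil$ blocks of size at most $\ell=\lfloor k/(7r)\rfloor$. Each block $J$ receives a round of two layers. Write $(u_0,Z_0)$, $(u_1,Z_1)$, $(u_2,Z_2)$ for the successive main registers in this round. Put $\alpha_i=\alpha_{u_0}(z_{0,i})$, $\alpha'_i=\alpha_{u_1}(z_{1,i})$ and $S_1=Z_1^\top Z_1$.

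The first layer computes, for $i\le r$ and $j\in J$,
$$w_{ij}=\Pi_{u_0}(z_{0,i},z_{0,j})=\alpha_iz_{1,j}+\alpha_jz_{1,i}+(S_1)_{ij}u_1.$$
The second computes $y_j=\sum_i\Pi_{u_1}(w_{ij},z_{1,i})$. Substituting into (8) yields
$$y_j\in Z_2(S_1+\Delta)e_j+\mathbb Ru_2,\qquad\Delta=\alpha\alpha'^\top+2\alpha'\alpha^\top+\langle\alpha,\alpha'\rangle I.$$
Later layers transport $y_j$ together with $Z$. This removes its $u_2$ component and preserves its coefficients with respect to $Z$.

After all $m$ rounds, one more layer transports the registers to $Z_*$ and $Y_*=[y_1,\dots,y_r]$, and sets $Z_{\rm new}=(3Z_*-Y_*)/2$. Each layer uses at most $1+3r+3r\ell\le k$ columns. Unused columns repeat $u^+$.

**One cycle.** Since $m\le1+14r^2/k$, we have
$$\omega:=(2m+1)\gamma\le3c+28c^2.$$
Suppose $\|S-I\|\le1/2$ at the start of the cycle. By (9), each transport changes $S$ by $O(\gamma)$ in norm, and each round has $\|\Delta\|=O(\gamma^2)$. The implied constants are absolute.

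Write $Y_*=Z_*K$ and $S_*=Z_*^\top Z_*$. Each column of $K$ is the corresponding column of an earlier Gram matrix, plus that of some $\Delta$. By telescoping, $S_*-K$ is a signed sum of the one-layer increments of $S$ and the matrices $\Delta$, each appearing at most once and multiplied on the right by a coordinate projection. Hence $\|K-S_*\|=O(\omega)$, and
$$\big\|Z_{\rm new}^\top Z_{\rm new}-\tfrac14S_*(3I-S_*)^2\big\|=O(\omega).$$
The polynomial $x(3-x)^2/4$ maps $[1/2,3/2]$ into $[25/32,1]$, and the eigenvalues of $S_*$ lie within $O(\omega)$ of the former interval. For small $c$, the new Gram matrix is therefore within $1/4$ of $I$. Throughout the cycle, the right side of (10) is at least $3^{-1/2}-O(\omega)\ge0.55$.

**Choosing $\delta$.** Let $\mathcal K_\iota$ be the compact set of centered $(u,Z)$ with $\|u\|=1$, $\|Z^\top u\|\le\iota$ and $\|S-I\|\le1/2$. The symmetric operators with eigenvalue moduli in $[e^{-\gamma},1]$ also form a compact set.

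The exact cycle always outputs $Z^\top u=0$. By uniform continuity, for some $\iota>0$ it maps $\mathcal K_\iota$ into $\{Z^\top u=0,\ \|S-I\|\le1/3\}$, keeping the right side of (10) at least $0.53$. For small enough $\delta$, uniformly in $B$, the finite-difference cycle then maps $\mathcal K_\iota$ into itself and keeps (10) at least $1/2$. Here $u$ remains exactly a unit vector, because it is a feature column. The same cycle can thus be repeated forever.

**Initialization.** Take the first $r+1$ input columns as $[u,Z]$. For small $c$, (F2) shows that the singular values of $[u,Z]/\sqrt{n-1}$ lie in $[0.99,1.01]$ with probability at least $1-2e^{-cn}$. On this compact set of inputs, (10) exceeds $1/2$. The formula for $\|L_uz\|$ as a minimum holds for all $z$, and shows that one exact transport gives $\|S-I\|\le1/4$. After decreasing $\delta$ if necessary, the first layer lands in $\mathcal K_\iota$. ∎

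### B.6 Proof for Corollary 5.2

Take $T=\lceil168\gamma^{-1}\log k\rceil$, $q=\lceil\sqrt{2kT}\,\rceil$ and $A=A_{q,\gamma}$. Then $n>k$ and $3q\le C\sqrt{k\log k/\gamma}$. If $3q>k$, the claim is trivial. Otherwise $n\le k^2$, and Proposition 4.1 with (2) gives
$$\sigma_{3q}(X^{(T)})\le k^{40}e^{-\gamma T/4}<1/k.\qquad∎$$

### B.7 Proof for Proposition 5.3

The network runs Gram–Schmidt with a different inner product at each pivot. We show that these inner products are compatible enough, and that numerical errors do not compound.

Rescale so that $|\lambda_1|=1$, and put
$$H=n\kappa^T/\epsilon,\qquad\beta=\epsilon/(100n),\qquad\eta=6\sqrt k\,\beta,\qquad t_i=T-k+i.$$
Call a quantity *negligible* if its norm is at most $\delta H^{O(1)}$, with an absolute exponent independent of $C$ and of the layer. For large $C$, each negligible quantity below is smaller than $H^{-5}$, which is smaller than $\beta$.

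**The good event.** Let $G=V^\top X^{(0)}$, with leading $j\times j$ blocks $G_{[j]}$. The reciprocal norm of a row of $G_{[j]}^{-1}$ is the distance of one column of $G_{[j]}$ from the span of the others. It is thus the modulus of a standard Gaussian. A union bound over at most $n^2/2$ rows gives $\|G_{[j]}^{-1}\|\le n^{7/2}$ for all $j\le k$, except with probability $1/(2n)$.

Together with (F2) and Markov's inequality, with probability at least $1-2/n$ we also have $\|G\|\le4\sqrt n$ and $\|\Gamma^{(t)}\|\le H^2$ for all $t<T$. We work on this event.

**The reference basis.** Discard coordinates with $\lambda_l=0$. Write $\Lambda^TG=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Then
$$\sigma_k(R)\ge H^{-4},\qquad\chi:=\|R\|\|R^{-1}\|\le n^5\kappa^T.$$
The first $j$ columns of $Q$ span the graph of the linear map
$$\Lambda_{>j}^T\,G_{>j,\le j}\,G_{[j]}^{-1}\,\Lambda_{\le j}^{-T},\qquad\text{where }\|G_{>j,\le j}G_{[j]}^{-1}\|\le n^5.$$
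For $l>j$, this gives $|Q_{lj}|\le n^5|\lambda_l/\lambda_j|^T$. For $l<j$, the span of the first $j-1$ columns contains a vector $e_l+w$ with $\|w\|\le n^5|\lambda_j/\lambda_l|^T$, and column $j$ is orthogonal to it. In all cases,
$$|Q_{lj}|\le n^5\min\{|\lambda_l/\lambda_j|,|\lambda_j/\lambda_l|\}^T.\tag{11}$$

Let $0\le s\le k$. Entry $(l,j)$ of $\Lambda^{-2s}Q\Lambda_{\le k}^{2s}-Q$ vanishes if $|\lambda_l|=|\lambda_j|$. Otherwise, by (11) and separation, its modulus is at most $n^5e^{-\gamma(T-2k)}$. Hence
$$\|Q^\top\Lambda^{-2s}Q\Lambda_{\le k}^{2s}-I\|\le\beta.\tag{12}$$

**Tracking errors.** The registers are $X^{(t)}$ for $t\le T-k$, and $X^{(t_i)}E_i^{-1}$ afterwards. Up to noise and finite-difference error, layer $t_i$ replaces $z_j$ by $L_{z_i}z_j$ for $j>i$. Every other update is $z_j\mapsto N(Bz_j)$.

Write $z_j=c_j\tilde z_j$, where $c_j$ starts at $1$ and is divided by $\|Bz_i\|$ or $\|Bz_j\|$ in these two cases. The updates become
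$$\tilde z_j\mapsto B(\tilde z_j-\ell_{ij}\tilde z_i)+f_j\quad\text{or}\quad\tilde z_j\mapsto B\tilde z_j+f_j,\qquad\ell_{ij}=\frac{\langle B\tilde z_i,B\tilde z_j\rangle}{\|B\tilde z_i\|^2},$$
where $F_t=[f_1,\dots,f_k]$ is the error made at layer $t$. Let $U_t$ be the unit upper triangular product of the column eliminations up to layer $t$. Then
$$\tilde Z_t=B^tX^{(0)}U_t+\sum_{s\le t}B^{t-s}F_sU_s^{-1}U_t,\qquad U_t^{-1}=I+\sum_{i:\,t_i\le t}\ \sum_{j>i}\ell_{ij}e_ie_j^\top.\tag{13}$$

We claim that the error sum in (13) is negligible as long as
$$\|U_s\|,\ \|U_s^{-1}\|\le H^{11}\qquad\text{for all }s\le t.\tag{14}$$
Suppose inductively that the error sums before layer $t$ are at most $H^{-5}$. Columns of $U_s$ have norm at least $1$, and $\sigma_k(B^sX^{(0)})\ge\sigma_k(R)\ge H^{-4}$ for $s\le T$. So all earlier norms $\|\tilde z_j\|$ and $\|B\tilde z_j\|$ lie in $[H^{-5},H^{14}]$.

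An updated $c_j$ equals $1/\|B\tilde z_j\|$ or $(c_j/c_i)/\|B\tilde z_i\|$. In the latter case, $c_j/c_i$ still has its value from layer $T-k$. Thus all $c_j^{\pm1}$ are at most $H^{O(1)}$, with an exponent independent of the layer.

Noise changes the registers by at most $(\xi/\delta)H^{O(1)}$. The first two derivatives of $N$ at $x$ have norms $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$. Taylor's theorem therefore gives
$$\|F_t\|\le(\delta+\xi/\delta^2)H^{O(1)}.$$
The error sum is at most $TH^{22}\max_s\|F_s\|$, which is negligible. This proves the claim.

**Induction over the pivots.** Put $p_j=RU_te_j/R_{jj}$. Its $j$-th entry is $1$, its later entries vanish, and it no longer changes after pivot $j-1$. Before the first pivot, $U_t=I$, $p_1=e_1$ and $\|p_j\|\le\chi$.

Suppose that before pivot $i<k$, (14) holds, $\|p_l-e_l\|\le\eta$ for $l\le i$, and $\|p_j\|\le3^{i-1}\chi$ for all $j$. With $s=k-i$, define
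$$y_i=\lambda_i^{2s}Q^\top\Lambda^{-2s}Qp_i.$$
The diagonal matrix $\lambda_i^{2s}\Lambda_{\le k}^{-2s}$ fixes $e_i$ and does not expand earlier coordinates. So (12) gives
$$y_i=e_i+v_i+v'_i,\qquad\operatorname{supp}v_i\subseteq\{1,\dots,i-1\},\quad\|v_i\|\le\eta,\quad\|v'_i\|\le2\beta.\tag{15}$$

Since $\Lambda^{t_i}G=\Lambda^{-s}QR$ and the error in (13) is negligible, pivot $i$ acts on each $j>i$ by
$$p_j\mapsto p_j-\mu_{ij}p_i,\qquad\mu_{ij}=\ell_{ij}\frac{R_{ii}}{R_{jj}}=\frac{y_i^\top p_j}{y_i^\top p_i}+\text{negligible}.$$
Both $y_i$ and $p_i$ are within $0.1$ of $e_i$. Hence $|\mu_{ij}|\le1.5\|p_j\|$, and $\|p_j\|$ at most triples. All entries of $U_t$, and by (13) those of $U_t^{-1}$, are then at most $3^k\chi^2$ in modulus. Because $k3^k\chi^2\le H^{11}$, (14) continues to hold.

After this update, $y_i^\top p_j$ is negligible for $j>i$. The same was true after each earlier pivot $l$. Column $i+1$ of $U_{t_i}$ is a combination of the columns $j>l$ of $U_{t_l}$, with coefficients at most $H^{22}$. Thus $y_l^\top p_{i+1}$ is negligible, and so at most $\beta$ in modulus, for every $l\le i$.

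Write $p_{i+1}=e_{i+1}+w$, with $w$ supported on $\{1,\dots,i\}$. By (15),
$$|w_l|\le3\beta+(\eta+2\beta)\|w\|\qquad(l\le i).$$
Since $\sqrt k(\eta+2\beta)\le1/2$, we get $\|w\|\le6\sqrt k\,\beta=\eta$. This completes the induction.

**The output.** As $E_k=I$, column $j$ of $X^{(T)}$ is the normalization of $VQp_j$ plus a negligible error. Therefore
$$\|X^{(T)}-VQ\|\le2\sqrt k(\eta+\beta)\le\epsilon/2,$$
which proves the first assertion. By (11), deleting the entries of $Q$ with $|\lambda_l|\ne|\lambda_j|$ changes it by at most $\beta$. This proves the second. ∎

### B.8 Proof for Corollary 5.4

Apply Proposition 4.2 with $T=\lfloor k/32\rfloor$ and $\tau=k^{-100}$. By (2), $\theta\ge1/4$, and $4n\le k^2$ for large $q$. At any fixed depth $t$, except with probability $5e^{-k}$, the condition $\operatorname{dist}(X^{(t)})\le\tau$ implies
$$\sigma_k(X^{(t)})\le\begin{cases}k^{-3},&t\le T,\\ k^{-3}+k^{22}\,2^be^{-T/4},&t>T.\end{cases}$$
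The first bound is below $1/2$, which proves part 1. For $b\le k/100$ and large $k$, so is the second, because $(\log2)/100<1/128$. This proves part 2.

By (2), the operator is $1/6$-separated with $\lambda_k>\lambda_{k+1}$, and its eigenvalues satisfy $\lambda_1\le2\lambda_k$. Proposition 5.3 with $\kappa=2$ and $\epsilon=k^{-100}$ gives depth $2k+O(\log k)$ and tolerates noise $\xi=\delta^3=2^{-O(k)}$. This proves part 3. ∎
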